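# Comparing additive noise distributions against all reconstruction attacks in privacy preserving data mining

Claude

*Autonomous unpublished manuscript*

**Abstract** Additive randomization releases a table after adding noise that is independent of the data and i.i.d. across records. We study when one noise distribution *dominates* another, meaning that it leaves a Bayesian attacker with at least as large a mean squared error for every secret in every table. We first show that domination is equivalent to the positivity of one explicit kernel, provided that the dominated noise permits reconstruction of the data distribution. We then prove that two noise distributions with the same finite total variance are incomparable unless they are translates. On suitable tables, whose rows may be dependent, each hides a bit that the other reveals, and each causes the larger Frobenius error. Gaussian noise, however strong, dominates only Gaussian noise. Finally, for records with $n$ attributes, we show that a single noise of finite variance can dominate all noises with $p$th moment at most one if and only if $p>n+2$. Every such noise has a compactly supported characteristic function.

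**Keywords** Privacy preserving · Additive noise · Disclosure analysis · Less noisy channels · Characteristic functions

## 1 Introduction

A data owner who uses additive randomization must choose both the amount and the type of noise. Let $U$ be a table of $m$ records with $n$ attributes. The owner releases $\tilde U=U+V$, where the rows of $V$ are drawn independently from a public distribution $\nu$ on $\mathbb R^n$. The data miner tries to recover the distribution of the records [1,2], and the attacker tries to recover individual values [13,14].

Guo, Wu and Li [10] bounded the error $\|\hat U-U\|_F$ of the spectral filtering attack, with the aim of guiding this choice. They compared three types of Gaussian noise at equal magnitude, and left other distributions, such as uniform and Poisson, for future work.

The mean squared error of a fixed linear filter depends on centered noise only through its covariance. An attacker need not use a linear filter, however, and may care about one value rather than the whole table. The question behind the owner's choice is therefore the following: *when is one noise distribution safer than another, whatever the data, the secret and the attack?*

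There is one obvious case. Noise $\mu$ is at least as safe as noise $\nu$ if it is obtained by adding further independent noise to $\nu$. This sufficient condition turns out not to be necessary. In this paper we assume that the attacker knows all distributions and has unlimited computing power, and we prove the following.

1. **An exact criterion.** Suppose that the characteristic function $\hat\nu$ is nonzero on a dense set, which is precisely the condition for distribution reconstruction to be possible. Then $\mu$ dominates $\nu$ if and only if the kernel
$$\hat\nu(s)\overline{\hat\nu(t)}\,\hat\mu(s-t)-\hat\mu(s)\overline{\hat\mu(t)}\,\hat\nu(s-t)$$
is positive semi-definite (Result 1).

2. **No noise is better than another of the same power.** If two distributions have the same finite total variance and are not translates, neither dominates the other (Result 2). There is a table with a secret bit that one hides almost perfectly and the other reveals almost perfectly. Neither is uniformly better in Frobenius error either (Result 3). These tables may have dependent rows.

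3. **More Gaussian noise does not help.** Gaussian noise of any covariance dominates only Gaussian noise. For $n=1$, Poisson noise dominates only translates of Poisson noise (Result 4).

4. **A universal noise exists.** For $p>n+2$, one fixed noise of finite variance dominates every noise with $\mathbb E|V|^p\le1$ (Result 5). The condition on $p$ is sharp, and any such noise prevents full distribution reconstruction (Result 6).

Thus, for scalar noise of bounded kurtosis, a constant factor in variance buys the protection of all noise types at once. No rescaling of Gaussian, Laplace, uniform or Poisson noise achieves this.

Section 2 gives the definitions, and Sect. 3 derives the criterion. Section 4 bounds the noise power needed for domination from below and above. Section 5 treats examples, Sect. 6 discusses related work, and Sect. 7 concludes. The coding arguments are in the Appendix.

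## 2 Preliminaries

Throughout, $\nu$ and $\mu$ are Borel probability measures on $\mathbb R^n$. We write $V$ and $W$ for noise tables with i.i.d. rows of law $\nu$ and $\mu$, and also for single rows. Noise is always independent of the data and the secret. Table 1 lists the notation.

**Table 1** Notation

| Symbol | Definition |
|---|---|
| $e_s(x)$ | The character $e^{i\langle s,x\rangle}$ |
| $\hat\nu(s)$ | The characteristic function $\mathbb E\,e_s(V)$ |
| $\Omega$ | The open symmetric set $\{s:\hat\nu(s)\ne0\}$ |
| $K(s)$ | The ratio $\hat\mu(s)/\hat\nu(s)$, for $s\in\Omega$ |
| $\Sigma_\nu$ | The covariance matrix of $\nu$, whose trace is called the *power* |
| $M_\nu(a)$ | The moment generating function $\mathbb E\,e^{aV}$, for $n=1$ |
| $\operatorname{mmse}(X\mid Y)$ | The least mean squared error in estimating $X$ from $Y$ |

For a table $X$, errors are measured in the Frobenius norm. A kernel is *positive semi-definite* (p.s.d.) if all its finite principal submatrices are.

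**Definition 1** We say that $\mu$ *dominates* $\nu$, and write $\nu\preceq\mu$, if
$$\operatorname{mmse}(S\mid U+V)\le\operatorname{mmse}(S\mid U+W)\tag{1}$$
for every $m$, every random table $U\in\mathbb R^{m\times n}$, and every square-integrable real secret $S$ jointly distributed with $U$.

Domination is unaffected by translating either noise or by scaling both together. It holds whenever $\mu=\nu*\kappa$ for a probability measure $\kappa$, since the attacker can add the extra noise.

**Definition 2** The noise $\nu$ is *reconstructible* if $\Omega$ is dense in $\mathbb R^n$.

This says exactly that the law of a perturbed record determines the law of the original record. One direction follows from continuity of characteristic functions. For the other, suppose that $\hat\nu$ vanishes near $s_0$, and take a density $h$ whose Fourier transform is supported in a small enough ball. The two densities $h(x)(1\pm\cos\langle s_0,x\rangle)$ then have the same convolution with $\nu$. Gaussian, Laplace, uniform and Poisson noise are all reconstructible.

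We will use three elementary properties of the error.

- **P1.** The map $X\mapsto\operatorname{mmse}(X\mid Y)^{1/2}$ is 1-Lipschitz on $L^2$, since it is the distance to a subspace.
- **P2.** Suppose that $|X|,|X'|\le R$ and the laws of $(X,Y)$ and $(X',Y')$ are within $\epsilon$ in total variation. Then the two errors differ by at most $4R^2\epsilon$, since the optimal estimates are bounded by $R$.
- **P3.** Suppose instead that $X$ and $X'$ have the same square-integrable law. By truncation, P1 and P2, the difference tends to zero with $\epsilon$, at a rate depending only on that law.

**Proposition 1** *If (1) holds for $m=1$ and all bounded pairs $(S,U)$, then $\nu\preceq\mu$.*

*Proof* Truncating $U$ and using P2 removes the bound on $U$. Truncating $S$ and using P1 removes the bound on $S$. For general $m$, change the noise from $\nu$ to $\mu$ one row at a time. At each step, apply the one-row inequality conditionally on all the other perturbed rows. □

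## 3 Spectral analysis of noise distributions

### 3.1 Almost periodic data

A *trigonometric polynomial* is a finite linear combination of characters with arbitrary real frequencies. A uniform limit $F$ of such polynomials is called almost periodic. Its average over the cube $C_L=[-L,L]^n$ has a limit $\mathcal M(F)$ as $L\to\infty$. For almost periodic $F$ and $G$,
$$\mathcal M\big(G\,(\nu*F)\big)=\mathcal M\big(F\ \mathbb E\,G(\cdot+V)\big),\tag{2}$$
as one checks on characters. Note also that $\nu*e_s=\overline{\hat\nu(s)}\,e_s$.

**Proposition 2** *Let $\nu\preceq\mu$. Let $f$ and $q$ be trigonometric polynomials, with $q$ real and $\inf q>0$. Then*
$$\mathcal M\left(\frac{|\mu*f|^2}{\mu*q}\right)\le\mathcal M\left(\frac{|\nu*f|^2}{\nu*q}\right).\tag{3}$$
*In particular,*
$$|\hat\mu(s)|\le|\hat\nu(s)|\quad\text{for all }s.\tag{4}$$

*Proof* We may assume that $\mathcal M(q)=1$. By separating real and imaginary parts, we may also assume that $f$ is real. Let $U$ be one record with density proportional to $q$ on $C_L$, and let $S=(f/q)(U)$. This secret is bounded uniformly in $L$.

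Put $Y=U+V$. The law of $(Y,V)$ is proportional to
$$q(y-v)\,1_{C_L}(y-v)\,dy\,\nu(dv).$$
Replace the indicator by $1_{C_L}(y)$ and renormalize. The function $q$ is bounded above and below, and $|C_L\triangle(C_L+v)|/|C_L|\to0$ for each $v$. By dominated convergence, the law changes by $o(1)$ in total variation.

Under the new law, $Y$ has density proportional to $\nu*q$ on $C_L$, and the conditional mean of $(f/q)(Y-V)$ given $Y$ is $(\nu*f)/(\nu*q)$. By P2 and (2),
$$\operatorname{mmse}(S\mid U+V)\longrightarrow\mathcal M(f^2/q)-\mathcal M\left(\frac{(\nu*f)^2}{\nu*q}\right).$$
The same formula holds for $\mu$, so (1) gives (3). Taking $q=1$ and $f=e_s$ gives (4). □

### 3.2 A criterion for domination

For $s,t\in\Omega$, define
$$\Delta(s,t)=\hat\mu(s-t)-K(s)\overline{K(t)}\,\hat\nu(s-t).$$
This kernel measures the effect of converting an attack on one noise into an attack on the other. Given $g=\sum_jc_je_{s_j}$ with $s_j\in\Omega$, put $Tg=\sum_jc_jK(s_j)e_{s_j}$. For every record $u$,
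$$\mathbb E\,Tg(u+V)=\mathbb E\,g(u+W),\tag{5}$$
$$\mathbb E|g(u+W)|^2-\mathbb E|Tg(u+V)|^2=\sum_{j,l}c_j\bar c_l\,e_{s_j-s_l}(u)\,\Delta(s_j,s_l).\tag{6}$$

The main step is to construct a secret for which $Tg$ is the optimal attack.

**Proposition 3** *Let $\nu\preceq\mu$, and let $q$ be a real trigonometric polynomial with $\inf q>0$. Let $s_1,\dots,s_k\in\Omega$, and suppose that $s_j+t\in\Omega$ for every $j$ and every frequency $t$ of $q$. Then the matrix*
$$\big[\mathcal M(q\,e_{s_j-s_l})\,\Delta(s_j,s_l)\big]_{j,l}$$
*is p.s.d.*

*Proof* Let $g=\sum_jc_je_{s_j}$. All frequencies of $Tg\cdot(\nu*q)$ lie in $\Omega$. Hence there is a trigonometric polynomial $f$ with
$$\nu*f=Tg\cdot(\nu*q).$$
The right side of (3) equals $a:=\mathcal M(|Tg|^2\,\nu*q)$. By (2) and (5),
$$\mathcal M(\bar g\ \mu*f)=\mathcal M(\overline{Tg}\ \nu*f)=a.$$
Apply the inequality $|z|^2/b\ge2\operatorname{Re}(\bar gz)-|g|^2b$, valid for $b>0$, on the left side of (3). We obtain
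$$2a-\mathcal M(|g|^2\,\mu*q)\le a.$$
Thus $\mathcal M(|g|^2\,\mu*q)-\mathcal M(|Tg|^2\,\nu*q)\ge0$. By (2) and (6), this difference is the required quadratic form. □

**Result 1** (Exact criterion) Let $\nu$ be reconstructible and let $\mu$ be arbitrary. Then $\nu\preceq\mu$ if and only if $\Delta$ is p.s.d. on $\Omega\times\Omega$.

*Proof* Suppose that $\nu\preceq\mu$. Consider the tuples $(s_1,\dots,s_k)$ such that
$$\sum_ja_js_j\in\Omega\setminus\{0\}\quad\text{for all nonzero }a\in\mathbb Z^k.$$
They form a countable intersection of dense open sets, so they are dense in $\mathbb R^{nk}$.

Fix such a tuple. Let $F_d(\theta)=\sum_{|j|<d}(1-|j|/d)e^{ij\theta}\ge0$ be the Fejér kernel, and take
$$q(x)=\eta+(1-\eta)\prod_{j=1}^kF_d(\langle s_j,x\rangle),\qquad0<\eta<1.$$
Proposition 3 applies. Here $\mathcal M(q)=1$, and $\mathcal M(q\,e_{s_j-s_l})=(1-\eta)(1-1/d)^2$ for $j\ne l$. Letting $\eta\to0$ and $d\to\infty$ shows that $[\Delta(s_j,s_l)]$ is p.s.d. Continuity extends this to all tuples in $\Omega^k$.

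Conversely, suppose that $\Delta$ is p.s.d. Write $\Delta=A-B$, where $A(s,t)=\hat\mu(s-t)$. Both $A$ and $B$ are p.s.d. Let $A_i$ and $B_i$ be these kernels on the $i$th factor of $\Omega^m$. By the Schur product theorem,
$$\prod_iA_i-\prod_iB_i=\sum_iA_1\cdots A_{i-1}(A_i-B_i)B_{i+1}\cdots B_m$$
is p.s.d.

Let $g$ be a trigonometric polynomial on $\mathbb R^{m\times n}$ with frequencies in $\Omega^m$. Define $Tg$ using the product of the values of $K$ over the rows. As in (5) and (6), for every table $u$ the variable $Tg(u+V)$ has the same mean as $g(u+W)$ and no larger second moment. Conditioning on $(S,U)$ gives
$$\operatorname{mmse}(S\mid U+V)\le\mathbb E|S-Tg(U+V)|^2\le\mathbb E|S-g(U+W)|^2.$$
These polynomials are dense in $L^2$ of the law of $U+W$. Indeed, a function orthogonal to all of them defines a finite measure whose Fourier transform vanishes on the dense set $\Omega^m$. Taking the infimum over $g$ proves (1). □

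Multiplying $\Delta$ by $\hat\nu(s)\overline{\hat\nu(t)}$ and using continuity gives the form stated in Sect. 1. The proof also shows that a single conversion $T$ serves for all tables and secrets.

## 4 Bound analysis

### 4.1 Lower bound analysis

We now show that domination always costs extra power. Here $\nu$ need not be reconstructible.

**Result 2** (Lower bound) Let $\nu$ and $\mu$ have finite second moments, and suppose that $\nu\preceq\mu$. Then $\Sigma_\mu-\Sigma_\nu$ is p.s.d. If the two powers are equal, then $\mu$ is a translate of $\nu$.

*Proof* Center both distributions. Near the origin, $K$ is twice continuously differentiable and
$$K(s)=1-\tfrac12s^{\mathrm T}(\Sigma_\mu-\Sigma_\nu)s+o(|s|^2).$$
The first claim follows from (4). If the powers are equal, it follows that $\Sigma_\mu=\Sigma_\nu$. Hence
$$K(s)=1+o(|s|^2),\qquad\Delta(s,s)=1-|K(s)|^2=o(|s|^2).$$

*Step 1: equality at low frequencies.* Choose $\rho>0$ such that $\Omega$ contains the ball of radius $3\rho$ about the origin. For distinct $s,t$ of norm less than $\rho$, apply Proposition 3 with $q(x)=1+\frac12\cos\langle s-t,x\rangle$. Since $\mathcal M(q\,e_{s-t})=1/4$, we get
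$$|\Delta(s,t)|^2\le16\,\Delta(s,s)\,\Delta(t,t).$$
Fix $t\ne0$ and let $s\to0$. This shows that $\Delta(s,t)=o(|s|)$. On the other hand,
$$\Delta(s,t)=\hat\nu(s-t)\big[K(s-t)-K(s)K(-t)\big]=\hat\nu(-t)\,\nabla K(-t)\cdot s+o(|s|).$$
Therefore $\nabla K$ vanishes on the ball of radius $\rho$, and $\hat\mu=\hat\nu$ on that ball.

*Step 2: equality at all frequencies.* Distinct characteristic functions can agree near the origin, so a further argument is needed. Fix $0<|s|<\rho$ and let $q(x)=1+\frac12\cos\langle s,x\rangle$. By Step 1,
$$w:=\nu*q=\mu*q=1+b\cos(\langle s,\cdot\rangle+\theta_0)$$
for some $0<b\le1/2$ and some phase $\theta_0$.

Apply (3) to $f=1+ze_{js}$, where $j$ is a positive integer and $z\in\mathbb C$. The terms independent of $z$ cancel, leaving
$$2\operatorname{Re}\Big[z\,\overline{\big(\hat\nu(js)-\hat\mu(js)\big)}\ \mathcal M(e_{js}/w)\Big]+O(|z|^2)\ge0.$$
As $z$ is arbitrary, the coefficient of $z$ vanishes. But $\mathcal M(e_{js}/w)\ne0$, because
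$$\frac1{1+b\cos\theta}=\frac1{\sqrt{1-b^2}}\sum_{l\in\mathbb Z}\left(\frac{-b}{1+\sqrt{1-b^2}}\right)^{|l|}e^{il\theta}.$$
Hence $\hat\nu(js)=\hat\mu(js)$. Every nonzero frequency has the form $js$, so $\nu=\mu$. □

A failure of domination can always be amplified. The next proposition follows from the wiretap coding argument of Csiszár and Körner [6].

**Proposition 4** *Suppose that $\mu$ does not dominate $\nu$, and let $\epsilon>0$. There are a bounded random table $U$ and a fair bit $S\in\{-1,1\}$ such that*

- *some attack on $U+W$ finds $S$ with probability at least $1-\epsilon$;*
- *no attack on $U+V$ finds $S$ with probability greater than $1/2+\epsilon$.*

*If $\nu$ has a density, $S$ can be taken to be the sign of an entry of $U$.*

*Proof* See Appendix. □

One might still hope to rank noises of equal power by the aggregate Frobenius error, the measure used in [10]. This also fails.

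**Result 3** Let $\nu$ and $\mu$ have the same finite power, and suppose that they are not translates. Then the conclusion of Proposition 4 holds. Moreover, there is a square-integrable random table $U$ with
$$\operatorname{mmse}(U\mid U+W)<\operatorname{mmse}(U\mid U+V).$$
Both statements also hold with the two noises interchanged.

*Proof* See Appendix. □

The rows of these tables may be dependent. When $n=1$, the table can equally be read as one record with $m$ attributes, perturbed by i.i.d. entries.

For some families, no increase in power is enough. The reason is the following divisibility property.

**Proposition 5** *Let $n=1$, let $M_\mu$ be finite on $\mathbb R$, and suppose that $\nu\preceq\mu$. Then $M_\nu$ is finite on $\mathbb R$, and $\hat\mu=K\hat\nu$ on $\mathbb C$ with $K$ entire. If both distributions are centered, then $M_\nu\le M_\mu$.*

*Proof* The zeros of the entire function $\hat\mu$ are isolated, so $\nu$ is reconstructible by (4). By Result 1 and (6) at $u=0$, the map $T$ extends to a contraction from $L^2(\mu)$ to $L^2(\nu)$.

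The map $z\mapsto e_z$ is entire with values in $L^2(\mu)$. Let $I$ be a bounded interval with $\nu(I)>0$. Then $z\mapsto(e_{-z}\,Te_z)|_I$ is entire with values in $L^2(\nu|_I)$. For $z\in\Omega$, its value is the constant function $K(z)$. By the identity theorem, its value is a constant function for every $z$. This defines an entire extension of $K$, which is the same for all $I$.

Thus $Te_z=K(z)e_z$ for all complex $z$, and
$$|K(z)|^2M_\nu(-2\operatorname{Im}z)\le M_\mu(-2\operatorname{Im}z)\quad\text{whenever }K(z)\ne0.\tag{7}$$
Every horizontal line contains a point where $K\ne0$, so $M_\nu$ is finite. The identity $\hat\mu=K\hat\nu$ then extends to $\mathbb C$.

Put $k(a)=K(-ia)=M_\mu(a)/M_\nu(a)$. Inequality (7) gives $k(a)^2\le k(2a)$. For centered distributions, $k(a)=1+O(a^2)$ near zero. Hence $k(a)\ge k(2^{-j}a)^{2^j}\to1$ as $j\to\infty$. □

**Result 4**

(a) A Gaussian distribution $\mu$ on $\mathbb R^n$ dominates $\nu$ if and only if $\nu$ is Gaussian, possibly degenerate, and $\Sigma_\mu-\Sigma_\nu$ is p.s.d.

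(b) The Poisson distribution with mean $\lambda$ dominates $\nu$ if and only if $\nu$ is a translate of a Poisson distribution with mean in $[0,\lambda]$.

*Proof* In both parts, sufficiency follows by adding independent noise.

(a) By (4), $\Omega=\mathbb R^n$. Restrict $\Delta$ to a line through the origin. Result 1 shows that each one-dimensional projection of $\nu$ is dominated by the corresponding projection of $\mu$. By Proposition 5, the characteristic function of the centered projection of $\nu$ is entire, has no zeros, and is bounded by $e^{c|z|^2}$. Hadamard's factorization theorem makes it the exponential of a polynomial of degree at most two. All projections of $\nu$ are therefore Gaussian, and so is $\nu$. The covariance inequality follows from Result 2.

(b) By (4), $|\hat\nu(2\pi)|=1$, so $\nu$ is supported on a translate of $\mathbb Z$. After centering, Proposition 5 gives
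$$M_\nu(a)\le\exp\big(\lambda(e^a-1-a)\big).$$
Letting $a\to-\infty$ shows that the support lies in $[-\lambda,\infty)$. Translate $\nu$ so that its least atom is at zero, and let $G(w)=\mathbb E\,w^V$. This function is entire and satisfies $|G(w)|\le e^{\lambda(|w|-1)}$ for $|w|\ge1$. It has no zeros, since $G(0)>0$ and $G(e^{iz})=\hat\nu(z)\ne0$. Hadamard's theorem gives $G(w)=e^{\lambda'(w-1)}$ with $0\le\lambda'\le\lambda$. □

### 4.2 Upper bound analysis

We next construct a noise that dominates an entire moment class. For $p>0$, let $\mathcal C_p$ be the set of distributions on $\mathbb R^n$ with $\mathbb E|V|^p\le1$. Put $w_p(x)=(1+|x|)^{-p}$.

**Result 5** (Upper bound) For every $p>n+2$ there is a distribution $\mu$ of finite power, depending only on $n$ and $p$, that dominates every $\nu\in\mathcal C_p$. In fact, for every such $\nu$ there is a probability measure $\kappa$ with $\mu=\nu*\kappa$.

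*Proof* Constants in this proof do not depend on $\nu$. We use the elementary bounds
$$w_p(x)w_p(v)\le w_p(x-v)\le w_p(x)/w_p(v),\qquad w_p*w_p\le Cw_p.\tag{8}$$
For the last one, note that $w_p$ is integrable and that either $|v|\ge|x|/2$ or $|x-v|\ge|x|/2$.

Choose a probability density $h$ such that $\hat h$ has compact support and
$$c_1w_p\le h\le c_2w_p.\tag{9}$$
For example, normalize $w_p*|\psi|^2$, where $\psi\ne0$ has a smooth compactly supported Fourier transform. Then (9) follows from (8).

Choose also a real Schwartz function $\chi$ with $\hat\chi=1$ on the support of $\hat h$. We have
$$|\chi(x)-\chi(x-v)|\le C(|v|+|v|^p)\,w_p(x).$$
For $|v|\le1$ this follows from the decay of $\nabla\chi$, and for $|v|>1$ it follows from (8).

Let $\nu\in\mathcal C_p$ and $0<\epsilon\le1$. Let $\nu_\epsilon$ be the law of $\epsilon V$, and put $r=\chi-\chi*\nu_\epsilon$. The last bound gives $|r|\le2C\epsilon w_p$. By (8) and (9), we can fix $\epsilon$, independently of $\nu$, so that
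$$|r|*h\le h/2.$$
Define
$$\kappa_0=h+\sum_{j\ge1}h*r^{*j}.$$
The $j$th term of the sum is bounded in absolute value by $2^{-j}h$. Hence the series converges in $L^1$ and $\kappa_0\ge0$. Also $\|r\|_1\le1/2$, and $\hat\kappa_0=\hat h/(1-\hat r)$.

On the support of $\hat h$ we have $1-\hat r=\hat\nu_\epsilon$. Therefore $\kappa_0*\nu_\epsilon=h$, and $\kappa_0$ has mass one. Take $\mu$ to be the law of $H/\epsilon$, where $H$ has density $h$. Its power is finite because $p>n+2$. □

For $n=1$ and $p=4$, one can take
$$h(x)\ \propto\ \left(\frac{\cosh1-\cos x}{1+x^2}\right)^2.\tag{10}$$
This function satisfies (9). It is entire of exponential type, so its Fourier transform has compact support by the Paley–Wiener theorem.

Consequently, there is an absolute constant $C$ such that noise of shape (10) and variance $C\tau^2$ dominates every scalar noise with $\mathbb EV^4\le\tau^4$. The factorization can be applied entry by entry. The competing noise may therefore use a different distribution for each of its independent entries.

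The tail condition and the compact support of $\hat h$ are both forced. To state the cost in utility, recall the universal information loss $\frac12\mathbb E\|f-f_{\rm est}\|_1$ of an estimate $f_{\rm est}$ of the record density $f$ [1,10].

**Result 6**

(a) If $p\le n+2$, no distribution of finite power dominates all of $\mathcal C_p$.

(b) If $\mu$ dominates every distribution supported in the unit ball, then $\hat\mu(s)=0$ for $|s|\ge\pi/2$. In particular, $\mathbb E\,e^{c|W|}=\infty$ for every $c>0$.

(c) For $\mu$ as in (b), there are two record densities such that every estimator, using any number of i.i.d. perturbed records, has universal information loss at least $1/2$ for one of them.

*Proof* (a) Suppose that $\mu$ dominates $\mathcal C_p$. Choose $R$ with $\Pr(|W|>R)\le1/8$. Take any $x$ with $\epsilon:=|x|^{-p}\le1/2$. Let $U$ and $V$ both have the law $(1-\epsilon)\delta_0+\epsilon\delta_x$, which belongs to $\mathcal C_p$, and let $S=1_{\{U=x\}}$. Then
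$$\operatorname{mmse}(S\mid U+V)=\epsilon(1-\epsilon)/2\ge\epsilon/4.$$
Against $W$, the estimate $1_{\{|U+W-x|\le R\}}$ has error at most $\epsilon/8+\Pr(|W-x|\le R)$. Domination therefore gives
$$\Pr(|W-x|\le R)\ge|x|^{-p}/8.$$
Multiply by $|x|^2$ and integrate over these $x$. The right side diverges when $p\le n+2$. The left side is at most a constant times $\mathbb E(|W|+R)^2$, so the power of $\mu$ is infinite.

(b) If $|s|\ge\pi/2$, choose $a$ in the unit ball with $\langle a,s\rangle=\pi/2$. The uniform distribution on $\{-a,a\}$ has $\hat\nu(s)=0$, so $\hat\mu(s)=0$ by (4). An exponential moment would make $\hat\mu$ real analytic, which is impossible since $\hat\mu(0)=1$.

(c) Let $h$ be a density with $\hat h$ supported in the unit ball, and put
$$f_\pm(x)=h(x)\big(1\pm\operatorname{sgn}\cos3x_1\big).$$
The Fourier series of the square wave converges boundedly almost everywhere, and its frequencies are odd multiples of 3. Hence $\hat f_\pm=\hat h$ on $|s|<2$. Both functions are therefore probability densities, and $f_+*\mu=f_-*\mu$ by (b). An estimator has the same law in the two cases. Since $\|f_+-f_-\|_1=2$, its two losses sum to at least one. □

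The noise of Result 5 has finite variance, so means and covariances of the data can still be estimated in the usual way.

## 5 Examples

### 5.1 Four standard types of noise

Consider nondegenerate scalar Gaussian, Laplace, uniform and Poisson noise, with arbitrary parameters and arbitrary positive scale factors.

**Corollary 1** *Among these four types, a noise can dominate a noise of a different type only if the first is Laplace and the second is Poisson. That domination holds once the Laplace scale is large enough.*

*Proof* Result 4 handles Gaussian and Poisson $\mu$. If $\mu$ is uniform, Proposition 5 gives $M_\nu(a)\le e^{b|a|}$ for some $b$ after centering, so $\nu$ has bounded support. If $\mu$ is Laplace, then $\hat\mu(s)=(1+b^2s^2)^{-1}$, and (4) excludes Gaussian and uniform $\nu$.

Finally, let $\nu$ be the law of $a$ times a Poisson variable with mean $\lambda$. Let $\ell$ be the Laplace density of scale $b$, and put $D=\delta_a-\delta_0$. Then $\ell=\nu*\kappa$, where
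$$\kappa=\sum_{j\ge0}\frac{(-\lambda)^j}{j!}\,D^{*j}*\ell.$$
With $c=e^{a/b}$, induction gives $|D^{*j}*\ell|\le(c-1)(c+1)^{j-1}\ell$ for $j\ge1$. Thus
$$\kappa\ge\big(1-(c-1)e^{\lambda(c+1)}\big)\ell,$$
which is nonnegative for large $b$. □

For example, fix uniform noise of arbitrarily small width and Gaussian noise of arbitrarily large variance. By Proposition 4, some table has an entry whose sign is almost perfectly hidden by the uniform noise and almost perfectly disclosed under the Gaussian noise.

### 5.2 Domination without added noise

Let $\nu$ be uniform on $\{0,1\}$, and let
$$\mu=\tfrac1{22}(3,6,2,2,6,3)\quad\text{on }\{0,\dots,5\}.$$
Then $\mu=\nu*\kappa$ for the signed measure $\kappa=\frac1{11}(3,3,-1,3,3)$ on $\{0,\dots,4\}$. This factor is unique because $\nu$ is reconstructible. So $\mu$ cannot be obtained by adding independent noise to $\nu$.

Nevertheless, $\nu\preceq\mu$. Here $Tg(v)=\sum_y\kappa(y)g(v+y)$, and
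$$\mathbb E|Tg(V)|^2=|\mathbb E\,g(W)|^2+\Big|\sum_yd(y)g(y)\Big|^2,\qquad d=\tfrac1{22}(3,0,-4,4,0,-3).$$
We have $\sum_yd(y)=0$ and $\sum_yd(y)^2/\mu(y)=1$. By Cauchy–Schwarz, the last term is at most the variance of $g(W)$. Thus $\Delta$ is p.s.d. by (6), and Result 1 applies.

Domination is therefore strictly weaker than divisibility by convolution. In particular, Results 2 and 4 do not follow from the corresponding facts about sums of independent variables.

## 6 Related work

Additive randomization for data mining was introduced in [2], and the universal information loss in [1]. Kargupta et al. [14] and Huang et al. [13] developed spectral and Bayesian attacks, and Guo, Wu and Li [10] bounded the error of spectral filtering. Another line of work optimizes the noise for a fixed source or a fixed measure of leakage [3,12,18]. We compare noises over all sources and secrets at once.

Blackwell's comparison of experiments [4] allows arbitrary loss functions. For additive noise it is classically described by convolution; see [16,23]. Variance is strictly increasing in the convolution order, as noted in [22], since variances add. Comparison through the variances of unbiased estimators, as in (5) and (6), is also classical for linear experiments [23].

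Körner and Marton [15] introduced the less noisy order on channels. Makur and Polyanskiy [17] characterized it by comparing $\chi^2$ divergences for all pairs of input distributions. By that characterization and Proposition 1, $\nu\preceq\mu$ means that the channel with noise $\nu$ is less noisy than the channel with noise $\mu$. Proposition 1 is a form of the known tensorization of this order.

The work in [17] is the closest to ours. It gives inner and outer bounds on the set of additive channels over a finite abelian group that are noisier than a symmetric channel. It also observes that scalar Gaussian noise is not less noisy than any other noise of the same power. For reconstructible noise on $\mathbb R^n$, Result 1 removes the quantifier over input distributions. Result 2 extends the Gaussian observation to every pair of distributions with equal finite power.

Positivity of $\Delta$ is the standard condition for a contractive multiplier between reproducing kernel Hilbert spaces [19]. What Result 1 adds is its equivalence with domination. Result 4 strengthens the decomposition theorems of Cramér and Raikov [8], and its last step uses Hadamard's theorem as the classical proofs do.

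The idea of making a signed measure positive by convolution appears in Ruzsa and Székely [20]. Result 5 requires one density to work for a whole moment class, and Result 6 shows when that is possible with finite power. The Appendix uses standard random coding [21] and soft covering [7,11] bounds, arranged as in wiretap coding [6].

## 7 Conclusion and future work

We gave an exact test for whether one additive noise protects every secret at least as well as a given reconstructible noise. At equal finite power, no two noises that differ by more than a translation are comparable, either for individual secrets or for the Frobenius error over all tables. A preference between noise types at equal power must therefore rest on assumptions about the data or the attack. At a finite cost in power, one noise dominates the whole class $\mathcal C_p$ exactly when $p>n+2$, and any such noise gives up full distribution reconstruction.

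Three questions remain open. We have no explicit criterion when $\hat\nu$ vanishes on an open set. We have not bounded the size of the smallest tables in Result 3. We have also not determined the least power in Result 5. For $n=1$ it is at least 4, by Result 6(b) and Bohman's theorem [5] that a distribution whose characteristic function vanishes outside $[-a,a]$ has variance at least $\pi^2/a^2$.

## Appendix: Proofs

We use the following published bounds. Part (a) is Shannon's random coding bound [21], and part (b) is the one-shot soft covering bound in [7]. Logarithms are natural.

**Lemma 1** *Let $(Z,Y)$ be random vectors with $I(Z;Y)<\infty$, and let $\imath$ be the logarithm of the density of their joint law with respect to the product of the marginals. Draw a list $\mathcal L$ of $N$ independent copies of $Z$. Select one uniformly, and generate $Y'$ from it by the conditional law of $Y$ given $Z$. For every real $\tau$:*

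*(a) some function of $(\mathcal L,Y')$ finds the selected index with error probability at most $\Pr(\imath(Z,Y)\le\tau)+Ne^{-\tau}$;*

*(b) the expected total variation distance between the law of $Y'$ given $\mathcal L$ and the law of $Y$ is at most $\Pr(\imath(Z,Y)>\tau)+\frac12\sqrt{e^\tau/N}$.*

Apply this to $k$ independent copies of a fixed pair, with $N=\lceil e^{kR}\rceil$. By the law of large numbers and a suitable choice of $\tau$, the bound in (a) tends to zero if $R<I(Z;Y)$, and the bound in (b) tends to zero if $R>I(Z;Y)$.

**Proof of Proposition 4** By Proposition 1, there is a bounded one-row pair $(S_0,U_0)$ that violates (1). Center $S_0$. For small $\eta>0$, define a fair bit $Z$ by
$$\Pr(Z=\pm1\mid S_0,U_0)=(1\pm\eta S_0)/2.$$
If $Y$ is either perturbed version of $U_0$, then $\mathbb E[Z\mid Y]=\eta\,\mathbb E[S_0\mid Y]$. Expanding the binary entropy gives
$$I(Z;Y)=\tfrac12\eta^2\big(\operatorname{Var}S_0-\operatorname{mmse}(S_0\mid Y)\big)+O(\eta^4).$$
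For small enough $\eta$, therefore,
$$\gamma:=I(Z;U_0+W)-I(Z;U_0+V)>0.\tag{11}$$

Choose $R$ strictly between these two mutual informations. Draw two lists, each of $\lceil e^{mR}\rceil$ independent uniform words in $\{-1,1\}^m$. Let a fair bit $S$ choose a list, and choose a word $z$ uniformly from that list. Generate the rows of $U$ independently, with row $i$ following the law of $U_0$ given $Z=z_i$.

By Lemma 1(a), applied to the two lists together, $S$ can be recovered from $U+W$ with expected error probability tending to zero. By Lemma 1(b), applied to each list, the two conditional laws of $U+V$ given $S$ approach the same product law in expected total variation. For large $m$, fix lists for which the sum of these three quantities is at most $\epsilon$. This proves the two claims.

If $\nu$ has a density, start with $\epsilon/2$ in place of $\epsilon$ and append the row $(\delta S,0,\dots,0)$. Translation is continuous in $L^1$. For small $\delta>0$, the new row therefore increases the success probability against $V$ by at most $\epsilon/2$. □

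**Proof of Result 3** By Result 2, $\mu$ does not dominate $\nu$. Hence Proposition 4 applies, and we have a pair $(Z,U_0)$ satisfying (11). Center both noises and denote their common power by $\sigma^2>0$.

The plan is to attach rows on which decoding saves much more error than the row $U_0$ can cost, while preserving the gap in (11). Note that estimating the data from the perturbed table has the same error as estimating the noise.

*Step 1: an auxiliary row.* Let $G_\beta\sim N(0,\beta I_n)$, and put $J_\nu(\beta)=I(V;V+G_\beta)$. Define $J_\mu$ in the same way. The low signal-to-noise expansion for inputs of finite variance [9] states that
$$J_\nu(\beta)=\frac{\sigma^2}{2\beta}+o(1/\beta),\qquad J_\mu(\beta)=\frac{\sigma^2}{2\beta}+o(1/\beta)\qquad(\beta\to\infty).\tag{12}$$

Let $X=Q+G_\beta$, where $Q\sim N(0,\alpha I_n)$ is independent of $G_\beta$. Writing mutual information as a difference of entropies gives
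$$I(Q;X+V)=\tfrac n2\log(1+\alpha/\beta)+J_\nu(\alpha+\beta)-J_\nu(\beta),\tag{13}$$
and likewise for $W$.

As $\alpha\to\infty$, the laws of $(V,X+V)$ and $(V,X)$ approach each other in total variation. By P3,
$$\operatorname{mmse}(V\mid X+V)\longrightarrow\sigma^2.\tag{14}$$
Estimating $W$ by the best scalar multiple of $G_\beta+W$ gives
$$\operatorname{mmse}(W\mid Q,X+W)\le\sigma^2-\frac{\sigma^4}{\sigma^2+n\beta}.\tag{15}$$

*Step 2: one block.* Put $r=\lceil2(\sigma^2+n\beta)/\sigma^2\rceil$. Take $r$ independent copies $(Q_j,X_j)$ of $(Q,X)$, independent of $(Z,U_0)$. Define a block of rows and its label by
$$U_*=(U_0,X_1,\dots,X_r),\qquad Z_*=(Z,Q_1,\dots,Q_r).$$
Then $I(Z_*;U_*)<\infty$. Let $V_*$ and $W_*$ denote the noise on this block.

Since $r=O(\beta)$, (12) allows us to fix $\beta$ so large that $r|J_\nu(\beta)-J_\mu(\beta)|<\gamma/2$. Next choose $\alpha$ large. By (11)–(15), we obtain
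$$I(Z_*;U_*+V_*)<I(Z_*;U_*+W_*),\tag{16}$$
$$\operatorname{mmse}(V_*\mid U_*+V_*)\ge(r-\tfrac12)\sigma^2,\tag{17}$$
$$\operatorname{mmse}(W_*\mid Z_*,U_*+W_*)\le\sigma^2+r\sigma^2-2\sigma^2=(r-1)\sigma^2.\tag{18}$$

*Step 3: many blocks.* Choose $R$ strictly between the two sides of (16). Draw a list $\mathcal L$ of $\lceil e^{kR}\rceil$ independent words, each consisting of $k$ independent copies of $Z_*$. Select a word uniformly. Form $U$ from $k$ blocks, generated independently given their labels. For the moment, regard $\mathcal L$ as random and known to the attacker.

Against $W$, Lemma 1(a) recovers all labels with probability tending to one. Averaged over $\mathcal L$, each block and its label have the law of $(U_*,Z_*)$. By P3, using the decoded label in place of the true label changes the error in (18) by $o(1)$, uniformly over blocks. Thus
$$\operatorname{mmse}(U\mid U+W,\mathcal L)\le k\big(r-1+o(1)\big)\sigma^2.$$

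Against $V$, fix a block $i$ with noise $V_{(i)}$, and apply Lemma 1(b) to the enlarged output $(U+V,V_{(i)})$. This replaces one summand of the information density by a variable with a fixed law. That variable is almost surely finite, because $I(Z_*;U_*)<\infty$. The bound in Lemma 1(b) therefore still tends to zero, uniformly in $i$.

It follows that the law of $(V_{(i)},U+V,\mathcal L)$ is within $o(1)$ in total variation of the law in which the blocks are i.i.d. and independent of $\mathcal L$. By P3 and (17), summing over the blocks,
$$\operatorname{mmse}(U\mid U+V,\mathcal L)\ge k\big(r-\tfrac12-o(1)\big)\sigma^2.$$

For large $k$, the error against $W$ is strictly smaller on average over $\mathcal L$, and hence for some fixed list. For that list, the law of $U$ is a finite mixture of laws with bounded and Gaussian rows, so $U$ is square-integrable. The hypotheses are symmetric in $\nu$ and $\mu$, which gives the last assertion. □

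## References

1. Agrawal D, Aggarwal CC (2001) On the design and quantification of privacy preserving data mining algorithms. In: Proceedings of PODS, pp 247–255
2. Agrawal R, Srikant R (2000) Privacy-preserving data mining. In: Proceedings of ACM SIGMOD, pp 439–450
3. Akyol E, Rose K, Başar T (2013) On optimal jamming over an additive noise channel. arXiv:1303.3049
4. Blackwell D (1953) Equivalent comparisons of experiments. Ann Math Stat 24:265–272
5. Bohman H (1960) Approximate Fourier analysis of distribution functions. Ark Mat 4:99–157
6. Csiszár I, Körner J (1978) Broadcast channels with confidential messages. IEEE Trans Inf Theory 24(3):339–348
7. Cuff P (2013) Distributed channel synthesis. IEEE Trans Inf Theory 59(11):7071–7096
8. Linnik YuV, Ostrovskii IV (1977) Decomposition of random variables and vectors. American Mathematical Society, Providence
9. Guo D, Shamai S, Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans Inf Theory 51(4):1261–1282
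10. Guo S, Wu X, Li Y (2008) Determining error bounds for spectral filtering based reconstruction methods in privacy preserving data mining. Knowl Inf Syst 17:217–240
11. Han TS, Verdú S (1993) Approximation theory of output statistics. IEEE Trans Inf Theory 39(3):752–772
12. Huang D (2023) The existence of the least favorable noise. arXiv:2303.09023
13. Huang Z, Du W, Chen B (2005) Deriving private information from randomized data. In: Proceedings of ACM SIGMOD, pp 37–48
14. Kargupta H, Datta S, Wang Q, Sivakumar K (2003) On the privacy preserving properties of random data perturbation techniques. In: Proceedings of ICDM, pp 99–106
15. Körner J, Marton K (1977) Comparison of two noisy channels. In: Topics in information theory. North-Holland, Amsterdam, pp 411–423
16. Lehmann EL (1988) Comparing location experiments. Ann Stat 16(2):521–533
17. Makur A, Polyanskiy Y (2018) Comparison of channels: criteria for domination by a symmetric channel. IEEE Trans Inf Theory 64(8):5704–5725
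18. Pääkkönen J (2026) Uniform noise minimises maximal leakage under an absolute-moment budget: a Hartley-type law. arXiv:2612.01399
19. Paulsen VI, Raghupathi M (2016) An introduction to the theory of reproducing kernel Hilbert spaces. Cambridge University Press, Cambridge
20. Ruzsa IZ, Székely GJ (1983) Convolution quotients of nonnegative functions. Monatsh Math 95:235–239
21. Shannon CE (1957) Certain results in coding theory for noisy channels. Inf Control 1:6–25
22. Tepedelenlioglu C (2021) Channel inclusion beyond discrete memoryless channels. arXiv:2105.02281
23. Torgersen E (1991) Comparison of statistical experiments. Cambridge University Press, Cambridge
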